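\documentclass[10pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb,a4wide,bm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathsf{E}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\one}{\bm{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mm}{\langle m\rangle}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\numberwithin{equation}{section}

\begin{document}

\title[Optimal identification of the Hermite order]{Optimal identification of the Hermite order for SDEs driven by Hermite processes}
\author{Claude}
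\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a stochastic differential equation driven by a Hermite process and observed at $n$ equidistant times in a fixed interval. The drift, the noise intensity and the Hurst index are unknown. We construct an estimator of the Hermite order that is almost surely exact for all large $n$, for every order and every Hurst index in $(1/2,1)$. On compact parameter sets, with bounded drift and a non-degenerate $1/2$-H\"older intensity, we show that the optimal error probability is exponentially small in $n$, in spite of the long memory. We also find the necessary and sufficient condition on the integrand in the non-central limit theorem for the quadratic variation of a Wiener integral. These results strengthen the limit theorem and the order estimator of \v Coupek and K\v r\'i\v z.
\end{abstract}

\keywords{Hermite process, Hermite order, Error probability, Quadratic variation}
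\subjclass[2020]{60G22; 62M09}
\maketitle

\section{Introduction}

This article concerns the recovery of the order of a Hermite process (HP) from one discretely sampled path of a stochastic differential equation (SDE) that it drives. The HP $Z^{H,q}$ with Hurst index $H\in(1/2,1)$ and order $q\in\N$ is a self-similar process with stationary increments in the $q$th Wiener chaos. It is the limit in the non-central limit theorem of \cite{DM,Taq}. Orders $1$ and $2$ give the fractional Brownian motion and the Rosenblatt process. The covariance of $Z^{H,q}$ is the same for all $q$.

Statistical work on HPs has dealt mostly with the other parameters. Quadratic variations are used to estimate $H$ in \cite{TV,CTV}, and modified variations give asymptotically normal estimators of $H$ and of the integrated volatility in \cite{AT,ALT}. Equations with Rosenblatt or Hermite noise are treated in \cite{CKM,Lec,PR}. In \cite{Ass}, the Rosenblatt limit of the quadratic variation is extended to rough generalized HPs. It is observed there that the limit retains information on $q$, but this is not turned into an estimator.

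The closest work, and the only one known to us that estimates $q$ for an SDE, is that of \v Coupek and K\v r\'i\v z \cite{CK}. They observe the solution of
\begin{equation}\label{eq:CK}
\mathrm{d}Y_t=g(Y_t)\d t+f_t\d Z^{H,q}_t,\qquad t\in[0,T],
\end{equation}
on a grid of mesh $T/n$. Put
\[
\theta:=2(1-H)/q,
\]
which is $2-2H'$ in their notation. Their main limit theorem \cite[Theorems 3.2 and 5.3]{CK} says that the error of the quadratic variation is of order $n^{-\theta}$ and has a limit in the second chaos, provided that $f$ is bounded and piecewise H\"older of an order above $\theta$. They deduce a weakly consistent estimator of $q$ when $q\geq2$ and $f$ is a \emph{known constant} \cite[Corollary 5.7]{CK}. An unknown constant is allowed only without drift, and the extension to SDEs is left open \cite[Theorem A.1 and Remark A.4]{CK}. No rate for the probability of choosing a wrong order is given.

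We improve both results. First, we remove all regularity from the limit theorem. For $f\in L^2(0,T)$, it holds for the centered quadratic variation if and only if
\[
\int_0^T\!\!\int_0^T f_s^2f_t^2|s-t|^{-2\theta}\d s\d t<\infty
\]
(Theorem \ref{thm:nclt}). Second, and mainly, we determine how reliably $q$ can be identified when $H$, the drift and the intensity are all unknown. The drift and the intensity may be random and anticipating, so multiplicative noise is included, and the case $q=1$ is allowed for every $H$. For $(H,q)$ in a compact set, a bounded drift and a non-degenerate piecewise $1/2$-H\"older intensity, our estimator satisfies
\[
\P(\widehat q_n\neq q)\leq e^{-cn}
\]
(Theorem \ref{thm:main}). No estimator can do better than $e^{-Cn}$, even if everything except $q$ is known (Theorem \ref{thm:lower}). With no prior bounds on $(H,q)$, a single estimator is almost surely exact for all large $n$ (Theorem \ref{thm:universal}). This applies to \eqref{eq:CK} with any non-zero piecewise H\"older $f$, and so it settles the identification problem left open in \cite{CK}.

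The obstacle to an exponential bound is the long memory. The derivative of $Z^{H,q}$ is a Wick power of a Gaussian noise $\xi$ with covariance $|s-t|^{-\theta}$. A shift of $\xi$ that equals $m$ on $[0,n]$ can have squared Cameron--Martin norm of order only $m^2n^\theta$. An exponentially reliable estimator should therefore tolerate shifts almost as large as $n^{(1-\theta)/2}$, although a shift destroys the Hermite rank \cite{BT}. We find a statistic of a short block of increments that returns $q$ under \emph{every} constant shift, and we let the blocks vote.

Several of our tools are borrowed. Voting over blocks is the median-of-means device \cite{NY}. The decomposition of $\xi$ by scales is standard in the theory of multiplicative chaos \cite{RV}, and a related splitting of Hermite increments into independent parts and remainders is used in \cite{AT,ALT}. The lower bound conditions along finitely many Cameron--Martin directions, as in the stratification method of \cite{DLS}.

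\subsection*{Organization of the article}
Section \ref{sec:prelim} presents HPs as Wick powers. Section \ref{sec:qv} contains the limit theorem for the quadratic variation. In Section \ref{sec:blocks}, we define the vote of a block and show that few blocks are atypical. Section \ref{sec:sde} contains the results for SDEs and the lower bound. Two auxiliary lemmas are proved in Appendix \ref{app}.

\subsection*{Conventions}
\begin{itemize}
\item We set $x_{s,t}:=x_t-x_s$ and $\mm:=1+|m|$. The grid is $t_i:=i\delta_n$ with $\delta_n:=T/n$.
\item The relation $A\lesssim B$ means $A\leq CB$ for a constant $C$, and $A\asymp B$ means $A\lesssim B\lesssim A$.
\item The norm of $L^p(\Omega)$ is $\|\cdot\|_p$, the maximum norm of a vector is $|\cdot|_\infty$, and the $\nu$-H\"older seminorm on an interval $I$ is $[\,\cdot\,]_{\nu,I}$.
\item A function is piecewise $\alpha$-H\"older if it is $\alpha$-H\"older on each open interval of a finite partition of $[0,T]$. We call the points of the partition \emph{breakpoints}.
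\end{itemize}

\section{Preliminaries}\label{sec:prelim}

\subsection{Hermite processes as Wick powers}
Define the Hermite polynomials by the expansion $e^{zx-vz^2/2}=\sum_k\He_k(x;v)z^k/k!$. Then $\He_k(x;0)=x^k$ and
\begin{equation}\label{eq:add}
\He_q(x+y;v+w)=\sum_{k=0}^q\binom qk\He_k(x;v)\He_{q-k}(y;w).
\end{equation}
Let $\zeta$ be a centered Gaussian noise with $\E\zeta(f)\zeta(g)=\iint f_sg_t\rho(s-t)\d s\d t$, where $\rho$ is continuous away from $0$ and $0\leq\rho(t)\leq|t|^{-\theta}$. Put $\zeta_\tau(t):=\zeta(\tau^{-1}\one_{[t,t+\tau]})$. For $k\in\N_0$ with $k\theta<1$ and bounded $f$ with compact support, the $k$th Wick power is the $L^2(\Omega)$-limit
\[
\Phi^\zeta_k(f):=\lim_{\tau\downarrow0}\int f_t\,\He_k\big(\zeta_\tau(t);\E\zeta_\tau(t)^2\big)\d t .
\]
The limit exists by dominated convergence, because $\E\zeta_\tau(s)\zeta_{\tau'}(t)\lesssim|s-t|^{-\theta}$. It belongs to the $k$th chaos, and
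\begin{equation}\label{eq:iso}
\E\,\Phi^\zeta_k(f)\Phi^\zeta_k(g)=k!\iint f_sg_t\,\rho(s-t)^k\d s\d t .
\end{equation}
This extends $\Phi_k^\zeta$ to all $f$ with $\iint|f_sf_t|\rho(s-t)^k\d s\d t<\infty$.

For $\rho(t)=|t|^{-\theta}$, we write $\xi$ for the noise and $\Phi_k$ for its powers. The HP is the continuous version of
\[
Z_t=Z^{H,q}_t:=c_{H,q}\Phi_q(\one_{[0,t]}),\qquad c_{H,q}^2:=H(2H-1)/q!.
\]
See \cite{PT} for the equivalence with the usual multiple integrals. The paths are $\nu$-H\"older for all $\nu<H$. If $\theta<1/2$, the same noise $\xi$ defines the Rosenblatt process $Z^{1-\theta,2}$.

If $F$ lies in the sum of the chaoses of order at most $k$, then \cite[Theorem 5.10]{Jan}
\begin{equation}\label{eq:hyper}
\|F\|_p\leq(p-1)^{k/2}\|F\|_2,\qquad p\geq2.
\end{equation}
By the Paley--Zygmund inequality, a tight family of such variables is therefore bounded in $L^2(\Omega)$. We also use the diagram formula \cite[Chapter 3]{Jan}. It says that, for centered jointly Gaussian $G_i$,
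\begin{equation}\label{eq:diagram}
\E\prod_i\He_{k_i}(G_i;\E G_i^2)=\Big(\prod_ik_i!\Big)\sum_{(l_{ij})}\prod_{i<j}\frac{(\E G_iG_j)^{l_{ij}}}{l_{ij}!},
\end{equation}
where $(l_{ij})$ runs over the symmetric $\N_0$-valued matrices with zero diagonal and row sums $k_i$.

\subsection{Integrals with respect to a Hermite process}
For an interval $I$ and $\beta\in[0,1)$, Schur's test gives
\begin{equation}\label{eq:schur}
\int_I\int_I|f_sg_t||s-t|^{-\beta}\d s\d t\lesssim|I|^{1-\beta}\|f\|_{L^2(I)}\|g\|_{L^2(I)}.
\end{equation}
Hence the Wiener integral $\int_0^Tf\d Z=c_{H,q}\Phi_q(f)$ exists for all $f\in L^2(0,T)$. Random integrands are integrated pathwise. If $\alpha+\nu>1$, then Young's integral \cite{You} satisfies
\begin{equation}\label{eq:young}
\Big|\int_s^tu\d Z-u_sZ_{s,t}\Big|\lesssim[u]_{\alpha,[s,t]}[Z]_{\nu,[s,t]}(t-s)^{\alpha+\nu}.
\end{equation}
For deterministic piecewise $\alpha$-H\"older integrands with $\alpha>1-H$, the two integrals agree, since both are limits of Riemann sums.

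\section{Quadratic variation of the Wiener integral}\label{sec:qv}

In this section we assume that $\theta<1/2$, which means that $q\geq2$ or $H>3/4$. Put $V_n(X):=\sum_{i<n}X_{t_i,t_{i+1}}^2$. For $f\in L^2(0,T)$, let
\[
\cV_n(f):=\delta_n^{1-2H}V_n\Big(\int_0^\bullet f\d Z\Big)-\int_0^Tf_t^2\d t,\qquad
\cE(f):=\int_0^T\!\!\int_0^T\frac{f_s^2f_t^2}{|s-t|^{2\theta}}\d s\d t .
\]

\begin{theorem}\label{thm:nclt}
Let $f\in L^2(0,T)$. If $\cE(f)<\infty$, then for every $p\in[1,\infty)$,
\[
\delta_n^{-\theta}\big(\cV_n(f)-\E\cV_n(f)\big)\xrightarrow[n\to\infty]{L^p(\Omega)}\kappa\,\Phi_2(f^2)=\frac{\kappa}{c_{1-\theta,2}}\int_0^Tf_t^2\d Z_t^{1-\theta,2},
\]
where
\[
\kappa:=\frac{2qH(2H-1)}{(2H-1+\theta)(2H+\theta)} .
\]
If $\cE(f)=\infty$, then $\delta_n^{-\theta}(\cV_n(f)-z_n)$ has no tight subsequence, whatever the constants $z_n$.
\end{theorem}

\begin{proof}
Write $\delta=\delta_n$ and $I_i=[t_i,t_{i+1}]$. For $f,g\in L^2(0,T)$, let $F_i:=\Phi_q(f\one_{I_i})\Phi_q(g\one_{I_i})$ and
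\[
\cW_n(f,g):=c_{H,q}^2\,\delta^{(q-1)\theta-1}\sum_{i<n}(F_i-\E F_i).
\]
The centered variable in the theorem is $\cW_n(f,f)$. Note that $\kappa=c_{H,q}^2\,q\,q!\,\beta$, where $\beta:=\int_0^1\int_0^1|s-t|^{-(q-1)\theta}\d s\d t$.

\textit{Step 1.} We show that
\begin{equation}\label{eq:bilinear}
\|\cW_n(f,g)\|_2^2\lesssim\cE(f)^{1/2}\cE(g)^{1/2}.
\end{equation}
Let $|i-j|\geq2$. By \eqref{eq:diagram}, $\mathrm{Cov}(F_i,F_j)$ is the sum over $k+l+l'=q$ with $k<q$ of
\begin{equation}\label{eq:term}
\frac{q!^4}{(k!\,l!\,l'!)^2}\int_{I_i^2\times I_j^2}\frac{f_sg_{s'}f_tg_{t'}\d s\d s'\d t\d t'}{(|s-s'||t-t'|)^{k\theta}(|s-t||s'-t'|)^{l\theta}(|s-t'||s'-t|)^{l'\theta}} .
\end{equation}
Put $\mu_i:=\|f\|_{L^2(I_i)}\|g\|_{L^2(I_i)}$. By \eqref{eq:schur}, the modulus of \eqref{eq:term} is at most a constant times
\begin{equation}\label{eq:termbound}
\delta^{2-2q\theta}|i-j|^{-2(q-k)\theta}\mu_i\mu_j .
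\end{equation}
For $|i-j|\leq1$, we use $\|F_i\|_2\lesssim\delta^{1-q\theta}\mu_i$, which follows from \eqref{eq:hyper} and \eqref{eq:schur}. Thus
\begin{equation}\label{eq:pairs}
\|\cW_n(f,g)\|_2^2\lesssim\sum_{i,j}\big(\delta(1+|i-j|)\big)^{-2\theta}\mu_i\mu_j .
\end{equation}
Since $|s-t|\leq\delta(1+|i-j|)$ on $I_i\times I_j$, the Cauchy--Schwarz inequality gives \eqref{eq:bilinear}.

\textit{Step 2.} We show that, for $f\in L^2(0,T)$ and bounded $h$ on $[0,T]$,
\begin{equation}\label{eq:cross}
\E\,\cW_n(f,f)\Phi_2(h)\longrightarrow2\kappa\iint f_s^2h_t|s-t|^{-2\theta}\d s\d t .
\end{equation}
The function $\Psi(s,s'):=\int_0^Th_t|s-t|^{-\theta}|s'-t|^{-\theta}\d t$ is continuous because $\theta<1/2$. By \eqref{eq:diagram}, the left-hand side of \eqref{eq:cross} equals
\[
\frac{2\kappa}{\beta}\,\delta^{(q-1)\theta-1}\sum_i\int_{I_i^2}f_sf_{s'}|s-s'|^{-(q-1)\theta}\Psi(s,s')\d s\d s'.
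\]
For continuous $f$, this tends to $2\kappa\int f_s^2\Psi(s,s)\d s$. By \eqref{eq:schur}, these quadratic forms in $f$ are bounded on $L^2(0,T)$ uniformly in $n$, so the convergence extends to all $f$.

\textit{Step 3.} Let $f=g$ be continuous, so that $\mu_i\lesssim\delta$, and fix $\eps>0$. As in \eqref{eq:pairs}, the pairs with $|i-j|\leq\eps n$ contribute $O(\eps^{1-2\theta})$ to $\|\cW_n(f,f)\|_2^2$ for large $n$. For the other pairs, the terms with $k\leq q-2$ contribute $o(1)$ by \eqref{eq:termbound}. Each of the two terms \eqref{eq:term} with $k=q-1$ equals
\[
(q\,q!\,\beta)^2\delta^{4-2(q-1)\theta}\big(f_{t_i}^2f_{t_j}^2|t_i-t_j|^{-2\theta}+o(1)\big),
\]
uniformly over these pairs. Letting $n\to\infty$ and then $\eps\to0$, we obtain $\|\cW_n(f,f)\|_2^2\to2\kappa^2\cE(f)$. Together with \eqref{eq:cross} and $\|\Phi_2(f^2)\|_2^2=2\cE(f)$, this gives $\|\cW_n(f,f)-\kappa\Phi_2(f^2)\|_2\to0$.

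\textit{Step 4.} Let $\cE(f)<\infty$. The kernel of $\cE$ is positive and positive definite, so $\cE(f+g)\lesssim\cE(f)+\cE(g)$. Truncation followed by bounded almost everywhere approximation thus gives continuous $f^k$ with $\cE(f-f^k)\to0$ and $\sup_k\cE(f+f^k)<\infty$. By \eqref{eq:bilinear},
\[
\cW_n(f,f)-\cW_n(f^k,f^k)=\cW_n(f-f^k,f+f^k)
\]
tends to $0$ in $L^2(\Omega)$ as $k\to\infty$, uniformly in $n$. Also $\|\Phi_2(f^2-(f^k)^2)\|_2^2\leq2\cE(f-f^k)^{1/2}\cE(f+f^k)^{1/2}\to0$. The first assertion now follows from Step 3 and \eqref{eq:hyper}.

\textit{Step 5.} If $\delta^{-\theta}(\cV_n(f)-z_n)$ is tight along a subsequence, then it is bounded in $L^2(\Omega)$ along it. Hence $\|\cW_n(f,f)\|_2\leq C$ along that subsequence. Apply \eqref{eq:cross} with $h=(|f|\wedge k)^2\leq f^2$ to get
\[
2\kappa\,\cE(|f|\wedge k)\leq C\big(2\cE(|f|\wedge k)\big)^{1/2}.
\]
Monotone convergence gives $\cE(f)<\infty$.
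\end{proof}

\begin{remark}
Every bounded Borel function satisfies $\cE(f)<\infty$. The function $f_t=t^{-\alpha}$ satisfies it exactly when $\alpha<(1-\theta)/2$.
\end{remark}

\begin{remark}
Regularity of $f$ matters only for the mean. Let $\bar f$ be the step function whose value $\bar f_i$ on $I_i$ is the average of $f$ over $I_i$, and let $w(x):=H(x^{2H-1}+(1-x)^{2H-1})$. By \eqref{eq:iso} and \eqref{eq:schur},
\[
\E\cV_n(f)=2\sum_i\bar f_i\int_{I_i}(f_t-\bar f_i)\,w\Big(\frac{t-t_i}{\delta_n}\Big)\d t+O\big(\|f-\bar f\|_{L^2}^2\big).
\]
The centering can thus be dropped if $\|f-\bar f\|_{L^2}=o(\delta_n^\theta)$. This recovers \cite[Theorem 3.2]{CK}.

It cannot be dropped for all $\theta$-H\"older functions. Take $T=1$, $n_k=2^{k^2}$ and $f_t=1+\sum_{k\geq1}n_k^{-\theta}\cos(2\pi n_kt)$. Along $n=n_k$, we have $f_t-\bar f_t=n^{-\theta}(\cos(2\pi nt)+o(1))$ uniformly in $t$. Therefore $n^\theta\E\cV_n(f)\to2\int_0^1w(x)\cos(2\pi x)\d x$, and this is negative by integration by parts, since $w'$ is decreasing.
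\end{remark}

\section{Estimation of the Hermite order from short blocks}\label{sec:blocks}

From now on, all values of $(H,q)$ are allowed. Fix a compact set $K\subset(1/2,1)\times\N$ and a number $\nu$ with $1/2<\nu<\min_KH$. All estimates in this section are uniform over $(H,q)\in K$.

\subsection{The vote of a block}
Let $L\geq4$ and let $p\geq2$ be even. For $x=(x_0,\dots,x_{L-1})\in\R^L$, let $\operatorname{av}$ denote the average over $i=0,\dots,L-4$, and define the seminorms
\begin{align*}
S_1(x)&:=\big(\operatorname{av}x_i^2\big)^{1/2},&
S_3(x)&:=\big(\operatorname{av}(x_{i+3}+x_{i+2}-x_{i+1}-x_i)^2\big)^{1/2},\\
S_2(x)&:=\big(\operatorname{av}(x_{i+1}-x_i)^2\big)^{1/2},&
S_4(x)&:=\big(\operatorname{av}(x_{i+1}-x_i)^p\big)^{1/p}.
\end{align*}
Given a threshold $\Lambda>1$ and $y\in\R^L$, write $S_l=S_l(y)$ and put
\begin{equation}\label{eq:Q}
Q_n(y):=\begin{cases}
\dfrac{2\log(S_4/S_2)}{\log p},&S_1\leq\Lambda S_2,\\[3mm]
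\dfrac{\log(nS_1)}{\log(S_1/S_2)+\big(1-\log_2(S_3/S_2)\big)\log n},&S_1>\Lambda S_2.
\end{cases}
\end{equation}
We set $Q_n(y):=0$ where this is undefined. The \emph{vote} of $y$ is the integer $\lfloor Q_n(y)+1/2\rfloor$.

The two formulas correspond to moderate and to large shifts of $\xi$. The unit increments of the $q$th Wick power of $\xi+m$ are
\[
X_i^m:=\sum_{k=0}^q\binom qk m^{q-k}\Phi_k(\one_{[i,i+1]}),\qquad m\in\R .
\]
Let $s_l(m)$ be defined like $S_l$, with $x_i$ replaced by $X_i^m$ and the average replaced by the expectation. For instance, $s_4(m)=\|X_1^m-X_0^m\|_p$. Lemma \ref{lem:moments} gives the orders of magnitude of these quantities. In particular, there is $\Gamma=\Gamma(K)$ such that $s_l(m)\geq\mm^{q-1}/\Gamma$ for all $l$ and $m$.

We call $x\in\R^L$ \emph{$(m,\eps)$-typical} if
\[
|S_l(x)-s_l(m)|\leq\eps\,s_l(m),\qquad l=1,\dots,4 .
\]
Since $S_l(e)\leq4|e|_\infty$, typicality is stable in the following sense:
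\begin{equation}\label{eq:stable}
x\text{ is $(m,\eps)$-typical and }|e|_\infty\leq\frac{\eps}{4\Gamma}\mm^{q-1}\quad\Longrightarrow\quad x+e\text{ is $(m,2\eps)$-typical}.
\end{equation}

\begin{proposition}\label{prop:vote}
There are $\Lambda$, $p$, $\eps\in(0,1/4)$ and $n_0$, depending only on $K$ and $T$, with the following property. Let $(H,q)\in K$, $n\geq n_0$, $L\geq4$ and $n^{-\eps}\leq|\lambda|\leq n^\eps$. If $x\in\R^L$ is $(m,2\eps)$-typical for some $m\in\R$, then the vote of $y=\lambda c_{H,q}\delta_n^Hx$ is $q$.
\end{proposition}

\begin{proof}
The implicit constants below depend only on $K$ and $T$. Ratios of the $S_l$ are the same for $x$ and $y$. By Lemma \ref{lem:moments}, we have $S_1/S_2\asymp\mm$.

Suppose that $S_1>\Lambda S_2$. Then $\mm\gtrsim\Lambda$, so Lemma \ref{lem:moments} gives
\[
1-\log_2(S_3/S_2)=\theta/2+O(\eps+\Lambda^{-2}).
\]
Put $G:=\log\mm+\frac\theta2\log n\gtrsim\log n$. Since $1-H=q\theta/2$ and $S_1(x)\asymp\mm^q$, we obtain
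\[
Q_n(y)=\frac{qG+O(1+\eps\log n)}{G+O\big(1+(\eps+\Lambda^{-2})\log n\big)} .
\]
We fix $\eps$ small and $\Lambda$, $n_0$ large, so that $|Q_n(y)-q|<1/2$. This choice does not involve $p$.

Suppose now that $S_1\leq\Lambda S_2$. Then $\mm\lesssim\Lambda$, and Lemma \ref{lem:moments} gives
\[
\Lambda^{1-q}p^{q/2}\lesssim S_4/S_2\leq3p^{q/2}.
\]
Hence $|Q_n(y)-q|\lesssim(1+\log\Lambda)/\log p$, and it remains to take $p$ large.
\end{proof}

\subsection{The number of good blocks}
Let $(U_t)_{t\in[0,n]}$ be a continuous process with the law of $(\Phi_q(\one_{[0,t]}))_{t\in[0,n]}$. Put $J:=\lfloor n/L\rfloor$. For $0\leq j<J$, block $j$ is the interval $[jL,(j+1)L]$, and its vector of increments is $x^j:=(U_{jL+i,jL+i+1})_{0\leq i<L}$. We call block $j$ \emph{good} if there is $m\in\R$ such that $x^j$ is $(m,\eps)$-typical and
\begin{equation}\label{eq:good}
[U]_{\nu,[i,i+1]}\leq n^{1/2-\theta/5}\mm^{q-1}\qquad\text{for }jL\leq i<(j+1)L .
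\end{equation}
The point of the next result is that $L$ does not grow with $n$.

\begin{theorem}\label{thm:blocks}
Let $p\geq2$ be even and let $\eps,\gamma\in(0,1)$. There are $L\geq4$, $c>0$ and $n_0$ such that, for all $(H,q)\in K$ and $n\geq n_0$,
\[
\P(\text{more than $\gamma J$ blocks are not good})\leq e^{-cn}.
\]
\end{theorem}

\begin{proof}
The paths for which a given block is good form a countable union of closed subsets of $C[0,n]$. The probability thus depends only on the law of $U$, and we may choose the realization. Implicit constants do not depend on $L$, $R$, $n$ or $m$. We first take $L$ large and then $n$ large.

\textit{Step 1: decomposition by scales.} Let $W$ be a white noise on $\R\times(0,\infty)$. Let $\varphi\geq0$ be a non-zero smooth function supported in $[0,1]$, and put
\[
\phi_t(x,r):=A_\theta\,r^{-1-\theta/2}\varphi\Big(\frac{t-x}r\Big),\qquad\chi(y):=\int\varphi(z)\varphi(z+y)\d z ,
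\]
where $A_\theta^{-2}:=\int_0^1y^{\theta-1}\chi(y)\d y$. The function $\chi$ is smooth, even and supported in $[-1,1]$, and
\[
\iint\phi_s\phi_t\d x\d r=A_\theta^2\int_0^\infty r^{-1-\theta}\chi\Big(\frac{s-t}r\Big)\d r=|s-t|^{-\theta}.
\]
For $R\in[1,\infty]$, define $\xi^R(f):=W(\one_{\{r\leq R\}}\int f_t\phi_t\d t)$. We take $\xi=\xi^\infty$. For finite $R$, we have $\xi=\xi^R+\eta^R$ with $\eta^R_t:=W(\one_{\{r>R\}}\phi_t)$. The process $\eta^R$ is stationary, has smooth paths, is independent of $\xi^R$, and has variance $v_R\asymp R^{-\theta}$. The covariance kernel $\rho_R\geq0$ of $\xi^R$ satisfies $0\leq|t|^{-\theta}-\rho_R(t)\leq v_R$.

For $0\leq k\leq q$, let $U^{k,R}_t:=\Phi_k^{\xi^R}(\one_{[0,t]})$, and take $U=U^{q,\infty}$. These processes have jointly stationary increments. The increments of $U^{k,R}$ within $[s,t]$ depend only on the restriction of $W$ to $[s-R,t]\times(0,R]$. By \eqref{eq:iso}, $\|U^{k,R}_{s,t}\|_2\lesssim|t-s|^H$ for $|t-s|\leq1$. By \eqref{eq:hyper} and Kolmogorov's criterion, every moment of
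\[
D_i^R:=\sum_{k=0}^q[U^{k,R}]_{\nu,[i,i+1]}
\]
is bounded uniformly in $i$ and $R$. Finally, \eqref{eq:add} shows that $U^{k,R}_1=\E[U^{k,\infty}_1\mid\xi^R]$, whence
\begin{equation}\label{eq:cut}
\|U^{k,\infty}_1-U^{k,R}_1\|_2^2=k!\int_0^1\!\!\int_0^1\big(|s-t|^{-k\theta}-\rho_R(s-t)^k\big)\d s\d t\lesssim R^{-\theta}.
\end{equation}

\textit{Step 2: scales below $L$.} Let $P$ be a fixed polynomial, and let $P_i^R$ be its value at the increments $U^{k,R}_{i+l,i+l+1}$ with $1\leq k\leq q$ and $0\leq l\leq3$. By \eqref{eq:cut}, \eqref{eq:hyper} and H\"older's inequality, $\|P_i^R-P_i^\infty\|_2\lesssim R^{-\theta/2}$. The stationary sequence $(P_i^R)_i$ is $(R+4)$-dependent. Comparing $P_i^L$ with $P_i^{\sqrt L}$, we obtain
\begin{equation}\label{eq:lln}
\big\|\operatorname{av}P_i^L-\E P_0^\infty\big\|_2\lesssim L^{-\theta/4}+L^{-1/4}.
\end{equation}

Define $w^{j,m}\in\R^L$ by
\[
w_i^{j,m}:=\sum_{k=0}^q\binom qk m^{q-k}U^{k,L}_{jL+i,jL+i+1}.
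\]
The term with $k=0$ equals $m^q$ and cancels in differences. Hence $S_4(w^{0,m})^p-s_4(m)^p$ is a polynomial in $m$ of degree at most $p(q-1)$, and each of its coefficients has the form estimated in \eqref{eq:lln}. On the other hand, $s_4(m)^p\gtrsim\mm^{p(q-1)}$. The same argument applies to $S_2^2$ and $S_3^2$ with degree $2(q-1)$, and to $S_1^2$ with degree $2q$. Therefore
\[
\max_l\sup_{m\in\R}\Big|\frac{S_l(w^{0,m})}{s_l(m)}-1\Big|\xrightarrow[L\to\infty]{\P}0
\]
uniformly over $K$.

Let $E_j$ be the event that $w^{j,m}$ is $(m,\eps/2)$-typical for \emph{every} $m\in\R$ and that $D_i^L\leq L^{\theta/8}$ for $jL\leq i<(j+1)L$. By the last display, Markov's inequality with a high moment of $D_i^L$, and stationarity, we have $\P(E_j^c)\leq\gamma/8$ for large $L$. The events $E_j$ with even $j$ are independent, and so are those with odd $j$. Hoeffding's inequality, applied to each class, gives
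\begin{equation}\label{eq:hoeff}
\P(E_j\text{ fails for more than $\gamma J/4$ indices }j)\leq2e^{-\gamma^2J/128}.
\end{equation}

\textit{Step 3: scales above $L$.} Let $G$ be a centered stationary Gaussian process with continuous covariance $\varrho$. Its covariance operator on $L^2(0,n)$ has norm at most $\int_{-n}^n|\varrho|$. The Gaussian concentration inequality \cite{Led} thus gives
\[
\P\Big(\|G\|_{L^2(0,n)}>\sqrt{n\varrho(0)}+z\Big)\leq\exp\Big(-\frac{z^2}{2\int_{-n}^n|\varrho|}\Big),\qquad z>0.
\]
Write $\eta=\eta^L$. The covariance of $\eta$ is $O((L\vee|t|)^{-\theta})$. The covariance of $\eta'$ is
\[
-A_\theta^2\int_L^\infty r^{-3-\theta}\chi''(t/r)\d r=O\big((L\vee|t|)^{-2-\theta}\big).
\]
Take $z^2=n^{2-\theta}$ for $\eta$ and $z^2=nL^{-2-\theta}$ for $\eta'$. Then there is $c'>0$ such that, outside an event of probability at most $2e^{-c'n/L}$,
\begin{equation}\label{eq:eta}
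\int_0^n\eta_t^2\d t\lesssim n^{2-\theta},\qquad\int_0^n(\eta_t')^2\d t\lesssim nL^{-2-\theta}.
\end{equation}

Let $\omega_j$ be the integral of $|\eta'|$ over block $j$. Let $m_j$ be a value of $\eta$ of least modulus on this block. Under \eqref{eq:eta}, we have $\sum_j\omega_j^2\lesssim JL^{-\theta}$ by the Cauchy--Schwarz inequality, and $\sum_jm_j^2\lesssim Jn^{1-\theta}$. Hence the inequalities
\begin{equation}\label{eq:flat}
\omega_j\leq L^{-\theta/4},\qquad|m_j|\leq n^{1/2-\theta/4}
\end{equation}
fail for $O(JL^{-\theta/2}+Jn^{-\theta/2})$ indices $j$. This number is at most $\gamma J/2$ for large $L$ and $n$.

\textit{Step 4: recombination.} We show that block $j$ is good whenever $E_j$ and \eqref{eq:flat} hold. Put $h_k(t):=\He_{q-k}(\eta_t;v_L)$. Almost surely, for all $s\leq t$,
\begin{equation}\label{eq:recombine}
U_{s,t}=\sum_{k=0}^q\binom qk\Big(h_k(t)\,U^{k,L}_{s,t}-\int_s^tU^{k,L}_{s,r}\,h_k'(r)\d r\Big).
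\end{equation}
To see this, apply \eqref{eq:add} to $\xi_\tau=\xi^L_\tau+\eta_\tau$, where $\eta_\tau$ denotes the moving average of $\eta$. Integrate over $[s,t]$, integrate by parts, and let $\tau\downarrow0$. The regularized $h_k$ converge locally in $C^1$, and the regularized $U^{k,L}$ converge in $L^2(\Omega)$, boundedly on compact time intervals. This proves \eqref{eq:recombine} for fixed $s,t$, and both sides are continuous.

Let $m=m_j$. On block $j$, we have $|\eta-m|\leq\omega_j\leq L^{-\theta/4}$. Since $v_L\lesssim L^{-\theta}$, it follows that
\[
\sup|h_k-m^{q-k}|+\int|h_k'|\lesssim L^{-\theta/4}\mm^{q-1},\qquad0\leq k\leq q,
\]
where the supremum and the integral are taken over the block. Let $[i,i+1]$ lie in the block and let $i\leq s\leq t\leq i+1$. From \eqref{eq:recombine} and $D_i^L\leq L^{\theta/8}$, we get
\[
\Big|U_{s,t}-\sum_{k=0}^q\binom qk m^{q-k}U^{k,L}_{s,t}\Big|\lesssim L^{-\theta/8}\mm^{q-1}(t-s)^\nu .
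\]
In particular, $|x^j-w^{j,m}|_\infty\lesssim L^{-\theta/8}\mm^{q-1}$. By \eqref{eq:stable} with $\eps/2$ in place of $\eps$, the vector $x^j$ is $(m,\eps)$-typical for large $L$. We now fix $L$. The same estimate gives
\[
[U]_{\nu,[i,i+1]}\lesssim L^{\theta/8}\mm^q\lesssim L^{\theta/8}n^{1/2-\theta/4}\mm^{q-1},
\]
which implies \eqref{eq:good} for large $n$.

By \eqref{eq:hoeff} and Step 3, the probability in the theorem is at most $2e^{-\gamma^2J/128}+2e^{-c'n/L}$. Since $L$ is fixed, this completes the proof.
\end{proof}

\section{Estimation for SDEs with Hermite noise}\label{sec:sde}

We first transfer Theorem \ref{thm:nclt} to equation \eqref{eq:CK}. The drift is handled as in \cite[Theorem 5.3]{CK}.

\begin{corollary}
Let $\theta<1/2$, let $f$ be bounded and Borel, and let $g$ be locally Lipschitz. Let $Y$ be a continuous solution of \eqref{eq:CK} and put $X:=\int_0^\bullet f\d Z$. Then
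\[
\delta_n^{1-2H-\theta}\big(V_n(Y)-\E V_n(X)\big)\xrightarrow[n\to\infty]{\P}\kappa\Phi_2(f^2)+\one_{\{q=1\}}\Big(\int_0^Tg(Y_t)^2\d t+2\int_0^Tg(Y_t)\d X_t\Big).
\]
\end{corollary}

\begin{proof}
The processes $X$ and $g(Y)$ are H\"older of every order below $H$. We have $Y_{t_i,t_{i+1}}=X_{t_i,t_{i+1}}+\delta_ng(Y_{r_i})$ for some $r_i\in[t_i,t_{i+1}]$. By the convergence of Riemann and Young sums, $\delta_n^{-1}(V_n(Y)-V_n(X))$ tends almost surely to the last bracket. Since $2-2H-\theta=(q-1)\theta$, the claim follows from Theorem \ref{thm:nclt}.
\end{proof}

For the estimation of $q$, we consider the more general model
\begin{equation}\label{eq:model}
Y_t=Y_0+\int_0^tb_s\d s+\int_0^tu_s\d Z_s^{H,q},\qquad t\in[0,T].
\end{equation}
Here $b$ is a measurable process with bounded paths, and $u$ satisfies one of the following conditions.
\begin{itemize}
\item[(u1)] It is deterministic and piecewise $\alpha$-H\"older for some $\alpha>0$.
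\item[(u2)] It is a measurable process with piecewise $\alpha$-H\"older paths for some $\alpha>1-H$.
\end{itemize}
The dependence between $b$, $u$ and $Z$ is arbitrary. Equation \eqref{eq:CK} corresponds to $b=g(Y)$ and $u=f$. The model also contains every solution, H\"older of order above $1/2$, of
\[
\mathrm{d}Y_t=g(t,Y_t)\d t+\sigma(t,Y_t)\d Z_t
\]
with $g$ locally bounded and $\sigma$ locally Lipschitz.

The estimator has tuning parameters $\Lambda$, $p$, $L$ and $\gamma\in(0,1/5]$. Split the observed increments into the vectors
\[
y^j:=(Y_{t_{jL+i},t_{jL+i+1}})_{0\leq i<L},\qquad0\leq j<J=\lfloor n/L\rfloor .
\]
Retain the $\lceil5\gamma J\rceil$ vectors with the largest values of $S_1$, and let $\widehat q_n$ be the most frequent of their votes. Ties are broken by any fixed rule. Note that $\widehat q_n=q$ whenever at most $2\gamma J$ of the retained vectors have a vote different from $q$.

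For $M\geq1$ and $a\geq0$, let $\Omega(M,a)$ be the set of outcomes for which the following hold:
\begin{itemize}
\item $|b|\leq M$ and $|u|\leq M$ on $[0,T]$;
\item $u$ is piecewise $1/2$-H\"older, with at most $M$ pieces and with seminorms at most $M$;
\item the set $\{t:|u_t|<1/M\}$ has Lebesgue measure at most $aT$.
\end{itemize}
The following is our main result.

\begin{theorem}\label{thm:main}
Let $K\subset(1/2,1)\times\N$ be compact and let $\gamma\in(0,1/5]$. There are $\Lambda$, $p$, $L$, $n_0$ and $a,c>0$, depending only on $K$, $\gamma$ and $T$, such that for all $(H,q)\in K$, all $n\geq n_0$ and every process of the form \eqref{eq:model},
\[
\P\big(\{\widehat q_n\neq q\}\cap\Omega(n^a,a)\big)\leq e^{-cn}.
\]
\end{theorem}

\begin{proof}
Take $\Lambda$, $p$ and $\eps$ from Proposition \ref{prop:vote}, and then take $L$ and $c$ from Theorem \ref{thm:blocks}. We choose $n_0$ at least as large as in these two results. Put
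\[
a:=\min\{\eps,\ \gamma/4,\ \min\nolimits_K\theta/20\}.
\]
By self-similarity, Theorem \ref{thm:blocks} applies to
\begin{equation}\label{eq:U}
U_s:=c_{H,q}^{-1}\delta_n^{-H}Z_{s\delta_n},\qquad s\in[0,n].
\end{equation}
We identify block $j$ with $[t_{jL},t_{(j+1)L}]$. It suffices to show that $\widehat q_n=q$ on $\Omega(n^a,a)$ whenever at most $\gamma J$ blocks are not good.

At most $2(n^a+1)$ blocks contain a breakpoint. At most $an/L\leq2aJ$ blocks lie inside $\{|u|<n^{-a}\}$. For large $n$, these two groups together contain at most $\gamma J$ blocks. Consider any good block $j$ outside these groups, with its number $m$. Let $\lambda$ be a value of $u$ on this block with $n^{-a}\leq|\lambda|\leq n^a$, and define $e\in\R^L$ by
\[
y^j=\lambda c_{H,q}\delta_n^H(x^j+e).
\]
We have $|u-\lambda|\leq n^a(L\delta_n)^{1/2}$ on the block, and $[Z]_{\nu,[t_i,t_{i+1}]}=c_{H,q}\delta_n^{H-\nu}[U]_{\nu,[i,i+1]}$. Thus \eqref{eq:young} gives
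\[
|\lambda||e_i|\lesssim n^a\delta_n^{1-H}+n^a(L\delta_n)^{1/2}[U]_{\nu,[jL+i,jL+i+1]}.
\]
Using \eqref{eq:good} and $1-H\geq\theta/2$, we obtain
\[
|e|_\infty\lesssim L^{1/2}n^{2a-\theta/5}\mm^{q-1}\leq L^{1/2}n^{-\theta/10}\mm^{q-1}.
\]
By \eqref{eq:stable}, the vector $x^j+e$ is $(m,2\eps)$-typical for large $n$. By Proposition \ref{prop:vote}, the vote of $y^j$ is $q$. Hence at most $2\gamma J$ blocks have a different vote, and $\widehat q_n=q$.
\end{proof}

\begin{corollary}
Let $Y$ be a continuous solution of \eqref{eq:CK}, where $(H,q)\in K$, $g$ is locally bounded, and $f$ is piecewise $1/2$-H\"older and non-zero almost everywhere. Then, for all large $n$,
\[
\P(\widehat q_n\neq q)\leq e^{-cn}+\P\Big(\sup_{t\leq T}|g(Y_t)|>n^a\Big).
\]
If $g$ is bounded, the last term vanishes for large $n$.
\end{corollary}

\begin{proof}
The function $u=f$ satisfies the conditions in $\Omega(n^a,a)$ for all large $n$.
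\end{proof}

We next remove the compactness assumption. For almost sure identification, we can also allow an intensity that has low regularity or vanishes on most of $[0,T]$.

\begin{theorem}\label{thm:universal}
Let $\ell_n\to\infty$. There are estimators $\widetilde q_n$, depending only on $T$ and $(\ell_n)$, such that the following holds for all $H\in(1/2,1)$, all $q\in\N$ and every process of the form \eqref{eq:model}.
\begin{itemize}
\item[(i)] Almost surely on $\{\int_0^Tu_t^2\d t>0\}$, we have $\widetilde q_n=q$ for all large $n$.
\item[(ii)] For every $M\geq1$ and all large $n$, we have $\P(\{\widetilde q_n\neq q\}\cap\Omega(M,0))\leq e^{-n/\ell_n}$.
\end{itemize}
\end{theorem}

\begin{proof}
For each integer $r\geq5$, apply Theorem \ref{thm:main} with $\gamma=1/r$ and
\[
K=[\tfrac12+\tfrac1r,\,1-\tfrac1r]\times\{1,\dots,r\}.
\]
Let $r(n)$ be the largest $r$ for which the constants from that theorem and its proof satisfy
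\begin{equation}\label{eq:slow}
n_0\leq n,\qquad\max\{r,L,\Gamma,1/\eps,1/a,1/c\}\leq\min\{\ell_n,\log\log n\}.
\end{equation}
It exists for large $n$, and $r(n)\to\infty$. Let $\widetilde q_n$ be the estimator $\widehat q_n$ with the parameters belonging to $r(n)$, and let $\widetilde q_n:=1$ for the remaining $n$. Every $(H,q)$ eventually lies in the corresponding $K$, and $n^a\to\infty$. Thus (ii) follows from Theorem \ref{thm:main}. We prove (i) in two steps.

\textit{Step 1.} Let $U$ be given by \eqref{eq:U}, and let $\lambda_j:=u_{t_{jL}}$. There is $\beta>0$ such that, almost surely, the following hold for all large $n$:
\begin{itemize}
\item[(a)] at most $\gamma J$ blocks are not good;
\item[(b)] $|x^j|_\infty\leq(\log n)^q$ for all $j$;
\item[(c)] on each block without a breakpoint, $y^j=c_{H,q}\delta_n^H(\lambda_jx^j+e^j)$ with $|e^j|_\infty\leq n^{-\beta}$.
\end{itemize}
Claim (a) follows from Theorem \ref{thm:blocks}, \eqref{eq:slow} and the Borel--Cantelli lemma. For (b), Markov's inequality and \eqref{eq:hyper} with exponent $\log n$ show that $\P(|U_1|>(\log n)^q)$ decays faster than every power of $n$.

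In (c), the drift contributes $O(\delta_n^{1-H})$ to $e^j$. The other contribution is a multiple of $\delta_n^{-H}\int_{t_i}^{t_{i+1}}(u-\lambda_j)\d Z$. Under (u2), this is $O(L^\alpha\delta_n^{\alpha+\nu'-H})$ uniformly in $i$, by \eqref{eq:young} with an exponent $\nu'<H$ close to $H$. Under (u1), its $L^2(\Omega)$-norm is $O((L\delta_n)^\alpha)$ by \eqref{eq:iso}, and we apply \eqref{eq:hyper} and the Borel--Cantelli lemma. Since $L\leq\log\log n$, claim (c) follows in both cases.

\textit{Step 2.} Fix an outcome with these properties and with $\int u^2>0$, and let $n$ be large. There is an interval without breakpoints on which $|u|\geq\lambda_*>0$. Since $\gamma\to0$ and $\gamma J\to\infty$, this interval contains at least $7\gamma J$ blocks, and at least $\lceil5\gamma J\rceil$ of them are good. For each of the latter,
\[
S_1(\lambda_jx^j+e^j)\geq\frac{\lambda_*}{2\Gamma}-n^{-\beta}\geq\frac2{\log n}.
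\]
Hence every retained block satisfies $S_1(y^j)\geq2c_{H,q}\delta_n^H/\log n$.

If a retained block has no breakpoint, then (b) and (c) give $|\lambda_j|\geq(\log n)^{-q-1}$. By \eqref{eq:slow} and the boundedness of $u$, this implies
\[
n^{-\eps}\leq|\lambda_j|\leq n^\eps,\qquad|e^j/\lambda_j|_\infty\leq\eps/(4\Gamma).
\]
If the block is also good, then its vote is $q$ by \eqref{eq:stable} and Proposition \ref{prop:vote}. Thus at most $\gamma J+O(1)\leq2\gamma J$ retained blocks have a different vote, and $\widetilde q_n=q$.
\end{proof}

Finally, we show that the order $n$ of the exponent in Theorem \ref{thm:main} cannot be improved.

\begin{theorem}\label{thm:lower}
Let $H\in(1/2,1)$ and $q\neq q'$. Let $\P_q$ and $\P_{q'}$ be the laws of $(Z^{H,q}_{t_i})_{i\leq n}$ and $(Z^{H,q'}_{t_i})_{i\leq n}$. There is $C<\infty$ such that, for every $n\geq1$ and every estimator $\check q_n$,
\[
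\P_q(\check q_n\neq q)+\P_{q'}(\check q_n\neq q')\geq e^{-Cn}.
\]
\end{theorem}

\begin{proof}
Both processes are $H$-self-similar, so we may assume that the observation is $(Z_{i,i+1})_{i<n}$. Realize the two processes independently and apply Lemma \ref{lem:poly} to each. Let $P_i$ and $\widetilde P_i$ be the resulting polynomials, and let $\mathcal G$ be generated by the two $\sigma$-algebras. Let $\Theta_i$ be $1$ plus the sum of the moduli of all coefficients of $P_i$ and $\widetilde P_i$. Then $\E\Theta_i^2\lesssim1$.

Condition on $\mathcal G$, and let $x$ belong to the unit cube $\prod_i[\Theta_i,\Theta_i+1]$. We have $P_i(0)<x_i$, and the leading coefficient of $P_i$ is a positive constant. So the equation $P_i(z_i)=x_i$ has a solution $z_i>0$. Cauchy's bound on the roots gives $z_i\lesssim\Theta_i$, and then $|P_i'(z_i)|\lesssim\Theta_i^q$.

Let $\pi_n$ be the density from Lemma \ref{lem:poly}. By a change of variables, the conditional density of the observation at almost every such $x$ is at least
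\[
\pi_n(z)\prod_i|P_i'(z_i)|^{-1}\geq\exp\Big(-C_1\sum_i\Theta_i^2\Big).
\]
After enlarging $C_1$, the same bound holds on the same cube for the order $q'$. At each point of the cube, the estimator is wrong for at least one of the two orders. The sum of the error probabilities is therefore at least
\[
\E\exp\Big(-C_1\sum_i\Theta_i^2\Big)\geq\exp\Big(-C_1\sum_i\E\Theta_i^2\Big)\geq e^{-Cn}
\]
by Jensen's inequality.
\end{proof}

\begin{remark}
Suppose that $K$ contains two points with the same $H$. Let $\mathcal R_n$ be the minimax error probability over $(H,q)\in K$ and all models \eqref{eq:model} in which $\Omega(M,0)$ holds almost surely. Theorems \ref{thm:main} and \ref{thm:lower} give
\[
-\log\mathcal R_n\asymp n\qquad\text{as }n\to\infty .
\]
We do not identify the best constant in the exponent. The values of $p$ and $L$ produced by the proofs are large, and we make no claim about moderate sample sizes.
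\end{remark}

\begin{remark}
If only weak consistency for $q\geq2$ is wanted in \eqref{eq:CK}, there is a shorter way to remove the knowledge of $f$. Under the assumptions of \cite[Corollary 5.4]{CK}, the estimator $\widehat H_n$ defined there is such that $n^\theta(\widehat H_n-H)$ converges in probability to a non-zero element of the second chaos. This limit has no atom at $0$. Hence $(\widehat H_n-\widehat H_{2n})/(\widehat H_{2n}-\widehat H_{4n})\to2^\theta$ in probability, which determines $q$. This argument gives no bound on the error probability.
\end{remark}

\appendix
\section{Auxiliary lemmas}\label{app}

\begin{lemma}\label{lem:moments}
Uniformly over $(H,q)\in K$, $m\in\R$ and even $p\geq2$, we have
\[
s_1(m)\asymp\mm^q,\qquad s_2(m)\asymp s_3(m)\asymp\mm^{q-1},\qquad\log_2\frac{s_3(m)}{s_2(m)}=1-\frac\theta2+O(\mm^{-2}),
\]
and
\[
s_2(m)\leq s_4(m)\leq p^{q/2}s_2(m),\qquad s_4(m)\gtrsim p^{q/2}.
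\]
\end{lemma}

\begin{proof}
Put $\sigma_k:=\|\Phi_k(\one_{[0,1]})\|_2\asymp1$ and $w_k:=\binom qk^2m^{2(q-k)}\sigma_k^2$. Orthogonality of the chaoses, scaling in \eqref{eq:iso} and the parallelogram law give
\[
s_1^2=\sum_{k=0}^qw_k,\qquad s_2^2=\sum_{k=1}^q(4-2^{2-k\theta})w_k,\qquad s_3^2=\sum_{k=1}^q2^{2-k\theta}(4-2^{2-k\theta})w_k .
\]
The first line of the lemma follows. The comparison of $s_4$ with $s_2$ follows from Jensen's inequality and \eqref{eq:hyper}.

For the last bound, put $N:=\xi(\one_{[1,2]})/\sigma_1$ and $\psi_t:=\sigma_1^{-1}\int_1^2|t-r|^{-\theta}\d r$. By \eqref{eq:add},
\[
\E[\Phi_k(f)\mid N]=\He_k(N;1)\int f_t\psi_t^k\d t .
\]
We have $\psi\geq\psi_1$ on $[1,2]$ and $0<\psi<\psi_1$ on $[0,1)$. Hence $\mu:=\int_1^2\psi^q-\int_0^1\psi^q$ is positive. By continuity in $H$, it is bounded below on $K$. Therefore $\E[X_1^m-X_0^m\mid N]=\mu P(N)$, where $P$ is a monic polynomial of degree $q$ depending on $m$.

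The points of $[0,\sqrt p]$ at distance at least $\sqrt p/(4q)$ from the real parts of all roots of $P$ form a set of measure at least $\sqrt p/2$. Conditional expectation contracts $L^p(\Omega)$, so
\[
s_4(m)\geq\mu\|P(N)\|_p\geq\mu\Big(\frac{\sqrt p}{4q}\Big)^q\Big(\frac{\sqrt p\,e^{-p/2}}{2\sqrt{2\pi}}\Big)^{1/p}\gtrsim p^{q/2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:poly}
Fix $H$ and $q$, and let $\xi$ be defined on $\R$. There are constants $C,\mu>0$ such that, for every $n$,
\[
Z_{i,i+1}=P_i(G_i),\qquad0\leq i<n,
\]
where the following hold for some $\sigma$-algebra $\mathcal G$.
\begin{itemize}
\item[(i)] The vector $(G_i)_{i<n}$ is independent of $\mathcal G$ and has a density $\pi_n(z)\geq\exp(-C\sum_i(1+z_i^2))$.
\item[(ii)] Each $P_i$ is a polynomial of degree $q$ with leading coefficient $\mu$. Its coefficients are $\mathcal G$-measurable and have $L^2(\Omega)$-norm at most $C$.
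\end{itemize}
\end{lemma}

\begin{proof}
Let $h\geq0$ be a non-zero smooth function with compact support in $(0,1)$. Put $h_i:=h(\cdot-i)$ and $h^z:=\sum_{i<n}z_ih_i$ for $z\in\R^n$. The supports of the $h_i$ are disjoint, so $h^z$ and its first two derivatives have $L^2$-norms proportional to $|z|$. In Fourier variables, $\|\xi(f)\|_2^2$ is a constant multiple of $\int|\hat f(y)|^2|y|^{\theta-1}\d y$. Hence
\[
\Big|\int h^zf\Big|\lesssim\Big(\int|\widehat{h^z}(y)|^2|y|^{1-\theta}\d y\Big)^{1/2}\|\xi(f)\|_2\lesssim|z|\,\|\xi(f)\|_2 .
\]
By the Riesz theorem, there are $N_i$ in the first chaos of $\xi$ with $\E N_i\xi(f)=\int h_if$ for all $f$, and $\|\sum_iz_iN_i\|_2\lesssim|z|$.

For $f=-(h^z)''$, we have $\int h^zf\asymp|z|^2$ and
\[
\|\xi(f)\|_2^2\lesssim\int|\widehat{h^z}(y)|^2|y|^{3+\theta}\d y\lesssim|z|^2 .
\]
Thus also $\|\sum_iz_iN_i\|_2\gtrsim|z|$. So the eigenvalues of the covariance matrix $\Sigma$ of $N=(N_i)_{i<n}$ are bounded above and away from $0$, uniformly in $n$. The Gaussian vector $G:=\Sigma^{-1}N$ has covariance $\Sigma^{-1}$, which gives the density bound in (i).

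Let $\mathcal G$ be generated by the variables $\xi^\perp(f):=\xi(f)-\sum_iG_i\int h_if$. They are uncorrelated with $N$, so $\mathcal G$ is independent of $G$. Put $h_{i,\tau}(t):=\tau^{-1}\int_t^{t+\tau}h_i$. For small $\tau$, we have $\xi_\tau=\xi_\tau^\perp+G_ih_{i,\tau}$ on $[i,i+1]$. For $y\in\R$, the variable
\[
c_{H,q}\int_i^{i+1}\He_q\big(\xi^\perp_\tau(t)+y\,h_{i,\tau}(t);\E\xi_\tau(t)^2\big)\d t
\]
is $\mathcal G$-measurable. By \eqref{eq:add}, it converges in probability as $\tau\downarrow0$ to
\[
P_i(y):=c_{H,q}\sum_{k=0}^q\binom qk(y-G_i)^{q-k}\,\Phi_k\big(h_i^{q-k}\one_{[i,i+1]}\big).
\]
Hence $P_i$ has $\mathcal G$-measurable coefficients, and $P_i(G_i)=Z_{i,i+1}$. Its leading coefficient is $\mu:=c_{H,q}\int h^q$. The bound on the other coefficients follows from \eqref{eq:iso}, \eqref{eq:hyper}, H\"older's inequality and $\E G_i^2\lesssim1$.
\end{proof}

\end{document}
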